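\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\U}{{\bf U}}
\newcommand{\X}{{\cal X}}
\newcommand{\A}{{\cal A}}
\newcommand{\E}{{\cal E}}
\newcommand{\D}{{\cal D}}
\newcommand{\M}{{\cal M}}
\newcommand{\OO}{{\cal O}}
\newcommand{\W}{{\cal W}}
\newcommand{\RR}{{\cal R}}
\newcommand{\pna}{{\cal PN}^{\cal A}}
\newcommand{\uc}{{\bf u}}
\newcommand{\clos}{{\rm clos}\,}
\newcommand{\diam}{\overline{\bf d}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{A Direct Proof of Sample and Hold Stabilization for
Asymptotically Controllable Systems on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
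\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Malisoff, Krichman,
and Sontag: a locally Lipschitz system on a smooth manifold that is
globally asymptotically controllable to a compact set can be stabilized
to that set by a state feedback, in the sample and hold sense. The proof
uses only compactness and the continuous dependence of trajectories on
their data. It includes, and does not rely on, the Euclidean case due to
Clarke, Ledyaev, Sontag, and Subbotin (CLSS). Asymptotic controllability
has its usual meaning, which requires that states near the target can
approach it with small overshoot, using inputs from one compact set. We
check that this hypothesis is also necessary.
\end{abstract}

\section{Introduction}
\label{sec1}

We consider control systems
\begin{equation}
\label{sys}
\dot x=f(x,u),\quad x\in\X,\quad u\in\U,
\end{equation}
where $\X$ is a smooth manifold, $\U$ is a locally compact metric space,
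and $f$ is continuous and is locally Lipschitz in the state, uniformly on
compact sets of inputs. Suppose that (\ref{sys}) is globally
asymptotically controllable (GAC) to a nonempty compact set $\A$, in the
sense of Definition~\ref{GAC} below. The stabilization problem is to
replace the open loop controls that this provides by one feedback
$u=k(x)$.

A continuous $k$ need not exist (see \cite{B83,S99}). The CLSS Theorem
\cite{CLSS97} says that for $\X=\R^n$ and $\A=\{0\}$ a possibly
discontinuous $k$ always exists, if it is implemented by sampling the
state and holding the input between samples. The proof starts from the
existence of a nonsmooth control-Lyapunov function \cite{S83},
regularizes that function on shells, and obtains $k$ from proximal
subgradients. Later treatments use Lipschitz or semiconcave
control-Lyapunov functions (see \cite{CLRS00,KT04,R00}), whose existence
is again a substantial theorem. Malisoff, Krichman, and Sontag
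\cite[Theorem 2]{MKS} passed from $\R^n$ to manifolds. They embed $\X$ in
a Euclidean space, extend the dynamics through a tubular neighborhood,
show that the extension is GAC to a thickening of $\A$, and then invoke a
version of the CLSS Theorem for compact sets.

A second line of work assembles feedbacks from pieces of open loop
trajectories (see \cite{AB99,N99,Su79}). Ancona and Bressan \cite{AB99}
stabilize smooth GAC systems on $\R^n$ with compact input sets by
covering the state space with an ordered family of patches, each carrying
a constant input. The patches must be built with smooth boundaries along
which the dynamics point strictly inward, and the closed loop is analyzed
through a theory of patchy vector fields \cite{AB99,AB03}. Karafyllis and
Kravaris \cite{KK07} give a sufficient condition for sampled
stabilization on $\R^n$ that involves no boundaries. They assume that one
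already has a local sampled stabilizer and a chain of sets, each of which
is carried by a constant input into the earlier ones and kept there for a
full sampling period.

In this note we prove the theorem of \cite{MKS} from scratch by joining
these last two ideas. The ordered covers by tubes around trajectories of
piecewise constant controls come from \cite{AB99}. The dwell condition
(S3) below, and its use to move down a chain of sets, come from
\cite[Definition 2.4 and Theorem 3.1]{KK07}. What we add is the
observation that the set swept out by a small open set under a constant
input satisfies the dwell condition automatically, by continuity. As a
result, every GAC system has a chain of the required kind. The chain can
be continued indefinitely toward $\A$, so no local stabilizer is needed.
The argument uses no Lyapunov function, nonsmooth analysis, boundary
regularity, or embedding, and it is the same on a manifold as on $\R^n$.

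Section~\ref{sec2} contains the definitions and one standard lemma on
differential equations, and Section~\ref{sec3} contains the proof.
Section~\ref{sec4} illustrates the construction on the circle. It also
shows that the definition of GAC printed in \cite{MKS} must be given its
usual meaning, since a word-for-word reading makes the theorem false.
In Section~\ref{sec5} we prove the converse, which shows that our
hypothesis is the weakest possible.

\section{Stabilization on Manifolds}
\label{sec2}

Throughout, $\X$ is a smooth second countable manifold, and
$f(x,u)\in T_x(\X)$ has the regularity stated in Section~\ref{sec1} in
each chart. We fix a nonempty compact set $\A\subseteq\X$. Following
\cite{MKS}, we write $\pna$ for the family of precompact open
neighborhoods of $\A$.

A subset of $\U$ is called {\em bounded} provided it has compact
closure.\footnote{In \cite{MKS}, bounds on inputs are written using the
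metric of $\U$, and balls are tacitly treated as precompact; for
instance, $f$ is taken to be bounded on the product of a compact set and
a ball. Some such convention is needed for trajectories to exist at all,
as one sees from $\dot x=u$ and $\uc(t)=1/t$ with a bounded metric on
$\U=\R$.}
A {\em control} is a measurable function $\uc:\R_{\ge0}\to\U$ that, after
a change on a null set, is bounded on bounded intervals. Its maximal
trajectory from $\xi$ is written $x(t,\xi,\uc)$. An element $u\in\U$ also
stands for the constant control with that value. We say that $\uc$ {\em
steers $\xi$ to $\OO$ within $\W$} provided there is a $T>0$ such that
$x(t,\xi,\uc)$ is defined and lies in $\W$ for $0\le t\le T$, and
$x(T,\xi,\uc)\in\OO$. We omit $\W$ when $\W=\X$.

\begin{definition}
\label{GAC}
The system (\ref{sys}) is {\em globally asymptotically controllable (GAC)
to $\A$} provided:
\begin{enumerate}
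\item For all $\xi\in\X$ and $\OO\in\pna$, some control steers $\xi$ to
$\OO$.
\item There is a compact set $C\subseteq\U$, and for each $\E\in\pna$
there is a set $\Delta(\E)\in\pna$, such that for all $\xi\in\Delta(\E)$
and $\OO\in\pna$, some $C$-valued control steers $\xi$ to $\OO$ within
$\E$.
\end{enumerate}
\end{definition}

\begin{remark}
\label{compare}
These conditions hold whenever every state can be driven asymptotically
to $\A$, with small overshoot and uniformly bounded inputs for states
near $\A$. In particular, on $\R^n$ they follow at once from the
${\cal KL}$ formulation \cite[Definition 2.1]{MKS}. We do not assume
uniform reaching times or weak invariance of $\A$. The neighborhood
formulation \cite[Definitions 2.2 and 3.1]{MKS} is offered there as an
equivalent of the ${\cal KL}$ one, so its overshoot bound is meant for
trajectories that approach $\A$. With that meaning, it too implies
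Definition~\ref{GAC}. We return to its wording in Section~\ref{sec4}.
\end{remark}

A {\em feedback} is a map $k:\X\to\U$ that is bounded on compact sets. A
{\em partition} $\pi$ is a sequence of {\em sampling times}
$0=t_0<t_1<\cdots$ tending to $\infty$, and
$\diam(\pi)=\sup_l(t_{l+1}-t_l)$. The {\em $\pi$-trajectory} of $k$ from
$\xi$ is given by $x(0)=\xi$ and
\[
x(t)=x\bigl(t-t_l,\,x(t_l),\,k(x(t_l))\bigr),\qquad t_l\le t\le t_{l+1},
\]
for as long as this makes sense. It is {\em well defined} provided it
exists for all $t\ge0$. The stability notion is that of
\cite[Definition 3.2]{MKS}:

\begin{definition}
\label{sstab}
A feedback $k$ {\em s-stabilizes} (\ref{sys}) to $\A$ provided:
\begin{enumerate}
\item For all $\RR_1\subseteq\RR_2$ in $\pna$ there are a set
$\M\subseteq\X$, depending only on $\RR_2$, and numbers $\delta,T>0$ with
the following property. If $\diam(\pi)<\delta$ and $\xi\in\RR_2$, then
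the $\pi$-trajectory from $\xi$ is well defined, lies in $\M$ for
$t\ge0$, and lies in $\RR_1$ for $t\ge T$.
\item For each $\E\in\pna$ there is a $\D\in\pna$ such that one can take
$\M\subseteq\E$ whenever $\RR_2\subseteq\D$.
\end{enumerate}
\end{definition}

All that we need from differential equations is the following textbook
lemma. We include its proof for completeness.

\begin{lemma}
\label{ode}
(i) The map $(t,\xi,u)\mapsto x(t,\xi,u)$ is continuous, and its domain
is open in $\R_{\ge0}\times\X\times\U$. For fixed $t$ and $u$, it is an
open map of $\xi$.

(ii) Let $\OO,\W\subseteq\X$ be open and $F\subseteq\U$ be closed. If
some $F$-valued control steers $\xi$ to $\OO$ within $\W$, then so does a
piecewise constant one.
\end{lemma}

\begin{proof}
Let $\xi_n\to\xi$, and let $\uc_n\to\uc$ a.e.\ on $[0,T]$, with all
values in one compact set. Suppose $x=x(\cdot,\xi,\uc)$ is defined on
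$[0,T]$. We claim that $x_n=x(\cdot,\xi_n,\uc_n)$ is defined on $[0,T]$
for large $n$ and tends to $x$ uniformly. By treating finitely many
subintervals in turn, we may assume that $x([0,T])$ has a compact
neighborhood $B$ inside a chart. Let $L$ be a Lipschitz constant for $f$
on $B$ for the inputs involved. While $x_n$ stays in $B$, Gronwall's
inequality gives
\[
|x_n(t)-x(t)|\le e^{LT}\Bigl(|\xi_n-\xi|+
\int_0^T|f(x(s),\uc_n(s))-f(x(s),\uc(s))|\,ds\Bigr).
\]
The right side tends to $0$ by dominated convergence. Hence $x_n$ cannot
reach the boundary of $B$ for large $n$, and the claim follows.

For constant controls, the claim gives the first assertion of (i). The
second follows by applying the first to $-f$, whose time $t$ map inverts
that of $f$. For (ii), apply the claim with $\xi_n=\xi$ and with
piecewise constant $\uc_n$ valued in the compact set
$\clos\uc([0,T])\subseteq F$. To obtain such $\uc_n$, approximate $\uc$
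uniformly by measurable functions with finitely many values, approximate
their level sets in measure by finite unions of intervals, and pass to an
a.e.\ convergent subsequence.
\end{proof}

\section{CLSS Theorem on Manifolds}
\label{sec3}

Under the standing assumptions of Section~\ref{sec2}, we prove:

\begin{theorem}
\label{main}
If (\ref{sys}) is GAC to $\A$, then some feedback s-stabilizes it to
$\A$. Moreover, the sets $\M$ in Definition~\ref{sstab} can be taken to
be precompact.
\end{theorem}

The feedback will be read off from a chain of neighborhoods of $\A$:

\begin{lemma}
\label{chain}
Let (\ref{sys}) be GAC to $\A$, with $C$ as in Definition~\ref{GAC}. Then
there are sets $S_i\in\pna$ with $S_{i-1}\subseteq S_i$, inputs
$u_i\in\U$, and numbers $\tau_i,\delta_i>0$, indexed by $i\in\Z$, such
that:
\begin{itemize}
\item[(S1)] Each neighborhood of $\A$ contains some $S_i$, and each
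compact subset of $\X$ is contained in some $S_i$.
\item[(S2)] $u_i\in C$ for all $i<0$.
\item[(S3)] For each $\xi\in S_i\setminus S_{i-1}$ there is an
$s\in[0,\tau_i]$ such that $x(t,\xi,u_i)$ lies in $S_i$ for
$0\le t\le s$ and in $S_{i-1}$ for $s\le t\le s+\delta_i$.
\end{itemize}
\end{lemma}

\begin{proof}
A {\em tube} is given by an input $u\in\U$, an open set $V\subseteq\X$,
and numbers $\tau,\delta>0$ such that $x(t,\eta,u)$ is defined for
$0\le t\le\tau+\delta$ and $\eta\in V$, and such that the first of the
sets
\begin{align*}
P&=\{x(t,\eta,u):\ \eta\in V,\ 0\le t\le\tau\},\\
P^+&=\{x(t,\eta,u):\ \eta\in V,\ \tau\le t\le\tau+\delta\}
\end{align*}
is precompact. We refer to the tube by its set $P$, which is open by
Lemma~\ref{ode}(i). A finite list of tubes $P_1,\dots,P_m$ {\em drains
into $\OO$} provided
\[
P_j^+\subseteq\OO\cup P_1\cup\dots\cup P_{j-1},\qquad j=1,\dots,m.
\]
A concatenation of lists that drain into $\OO$ again drains into $\OO$.

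\smallskip
{\em Step 1. Let $\OO,\W\subseteq\X$ be open, $F\subseteq\U$ be closed,
and $K\subseteq\X$ be compact. If each point of $K$ can be steered to
$\OO$ within $\W$ by an $F$-valued control, then $K$ is covered by a
finite list of tubes in $\W$, with inputs in $F$, that drains into
$\OO$.}

Let $\xi\in K$. By Lemma~\ref{ode}(ii), there are points
$\xi=\xi_m,\xi_{m-1},\dots,\xi_0$ with $\xi_0\in\OO$ such that a constant
input $u_j\in F$ takes $\xi_j$ to $\xi_{j-1}$ in a time $\tau_j>0$
without leaving $\W$. Put $P_0=\OO$, and suppose that the open set
$P_{j-1}\ni\xi_{j-1}$ has been chosen. By continuity, a small enough open
set $V_j\ni\xi_j$ and a small enough $\delta_j>0$ define, with $u_j$ and
$\tau_j$, a tube $P_j\subseteq\W$ such that $P_j^+\subseteq P_{j-1}$.
Since $\xi_j\in P_j$, we can continue. The list $P_1,\dots,P_m$ drains
into $\OO$ and covers a neighborhood of $\xi$. Finitely many such lists
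cover $K$, and we concatenate them.

\smallskip
{\em Step 2. Construction of the chain.}
Choose $\OO_0\subseteq\OO_1\subseteq\cdots$ in $\pna$ with union $\X$.
Fix a metric for the topology of $\X$. For $n=-1,-2,\dots$ in turn,
choose $\OO_n\in\pna$ within distance $1/|n|$ of $\A$ such that
\[
\clos\OO_n\subseteq\OO_{n+1}\cap\Delta(\OO_{n+1}).
\]
For each $n\in\Z$, Step 1 gives a list $\Lambda_n$ that covers
$\clos\OO_n$ and drains into $\OO_{n-1}$. For $n\ge0$, we use Condition 1
of Definition~\ref{GAC}, with $\W=\X$ and $F=\U$. For $n<0$, we use
Condition 2, with $\W=\OO_{n+1}$ and $F=C$.

Concatenate $\dots,\Lambda_{-1},\Lambda_0,\Lambda_1,\dots$ into one
sequence $(P_i)_{i\in\Z}$, numbered so that $\Lambda_0$ begins at $i=0$.
From now on $u_i,V_i,\tau_i,\delta_i$ denote the data of $P_i$, so (S2)
holds. Set
\[
S_i=\bigcup_{j\le i}P_j .
\]
Suppose that the index $i$ belongs to the list $\Lambda_n$. The earlier
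list $\Lambda_{n-1}$ covers $\OO_{n-1}$, so
$\OO_{n-1}\subseteq S_{i-1}$. If $n<0$, then also
$S_i\subseteq\OO_{n+1}$. These inclusions give (S1). They also give
$S_i\in\pna$, since $S_i$ is open, contains $\A$, and is covered by
$\OO_0$ and finitely many tubes. Finally, $\Lambda_n$ drains into
$\OO_{n-1}\subseteq S_{i-1}$, so $P_i^+\subseteq S_{i-1}$. A point of
$S_i\setminus S_{i-1}$ lies in $P_i$, so it equals $x(r,\eta,u_i)$ for
some $\eta\in V_i$ and $r\in[0,\tau_i]$. Then (S3) holds with
$s=\tau_i-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By (S1), the sets $S_i\setminus S_{i-1}$ partition $\X\setminus\A$.
Define
\begin{equation}
\label{fb}
k=u_i\ \hbox{ on }S_i\setminus S_{i-1},\qquad k=u_{-1}\ \hbox{ on }\A.
\end{equation}
By (S2), $k(S_{-1})\subseteq C$, and $k$ takes only finitely many further
values on any $S_i$. Hence $k$ is a feedback.

Let $\RR_1\subseteq\RR_2$ be in $\pna$. Choose any $b$ with
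$\RR_2\subseteq S_b$, and then $a<\min\{b,0\}$ with $S_a\subseteq\RR_1$.
The set of $(t,\xi,u)$ with $x(t,\xi,u)\in S_a$ is open and contains the
compact set $\{0\}\times\A\times C$. By (S1), there are therefore
$c\le a$ and $\delta>0$ such that
\begin{equation}
\label{core}
x(t,\xi,u)\in S_a\quad\hbox{for all }(t,\xi,u)\in[0,\delta]\times
S_c\times C.
\end{equation}
Reduce $\delta$ so that $\delta\le\delta_i$ for $c<i\le b$. Let
$x(\cdot)$ be a $\pi$-trajectory with $\diam(\pi)<\delta$. It has the
following two properties.

\smallskip
{\em (I) If $a\le j\le b$ and $x(t_l)\in S_j$, then $x(t)$ is defined and
lies in $S_j$ for all $t\ge t_l$.}

By induction, it suffices to treat $t\in[t_l,t_{l+1}]$. If
$x(t_l)\in S_c$, then the held input is in $C$, and (\ref{core}) keeps
the state in $S_a\subseteq S_j$. Otherwise
$x(t_l)\in S_i\setminus S_{i-1}$ with $c<i\le j$. Then the held input is
$u_i$, and (S3) keeps the state in $S_i\subseteq S_j$, because
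$t_{l+1}-t_l<\delta_i$.

\smallskip
{\em (II) If $a<i\le b$ and $x(t_l)\in S_i$, then the state is in
$S_{i-1}$ at some sampling time in $J=[t_l,\,t_l+\tau_i+\delta_i]$.}

Suppose not. By (I), the state is then in $S_i\setminus S_{i-1}$ at every
sampling time in $J$, so the input is $u_i$ throughout $J$. By (S3), the
state is in $S_{i-1}$ on a subinterval of $J$ of length $\delta_i$. That
subinterval contains a sampling time, which is a contradiction.

\smallskip
Now let $x(0)\in\RR_2$. By (I), the trajectory is well defined and stays
in the precompact set $\M:=S_b$. Applying (II) for $i=b,b-1,\dots,a+1$
and then (I) with $j=a$, we get
\[
x(t)\in S_a\subseteq\RR_1\quad\hbox{for all}\quad
t\ge T:=\sum_{i=a+1}^{b}(\tau_i+\delta_i).
\]
This is Condition 1 of Definition~\ref{sstab}. For Condition 2, given
$\E\in\pna$, choose $j$ with $S_j\subseteq\E$ and put $\D=S_j$. When
$\RR_2\subseteq\D$, we can take $b=j$.
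\end{proof}

\section{Illustration}
\label{sec4}

Let $\X$ be the circle $\R/2\Z$, with points represented in $[-1,1)$, and
consider
\begin{equation}
\label{circle}
\dot x=u\,|x|,\qquad \A=\{0\}.
\end{equation}
For $\U=[-1,1]$, a chain as in Lemma~\ref{chain} is
\[
S_{2n}=(-2^{n-1},2^{n-1}),\quad S_{2n+1}=(-2^{n-1},2^{n})\quad(n\le0),
\qquad S_i=\X\quad(i\ge2),
\]
with $u_i=(-1)^i$ and $\tau_i=\delta_i=1$. Indeed,
$x(t,\xi,u_i)=e^{-t}\xi$ for $\xi\in S_i\setminus S_{i-1}$, so (S3) holds
with $s=1$. The feedback (\ref{fb}) equals $-1$ on $[0,1)$ and $1$ on
$[-1,0)$.

The same equation explains the care taken in Remark~\ref{compare}. Read
word for word, \cite[Definition 3.1]{MKS} asks only for the following,
together with bounds on the controls. For $\E_1\subseteq\E_2$ in $\pna$,
there are $T(\E_1,\E_2)>0$ and $\Delta(\E_1)\in\pna$ such that each
$\xi\in\E_2$ has a trajectory that lies in $\E_1$ for all $t>T$, and for
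all $t\ge0$ if $\xi\in\Delta(\E_1)$. The trajectory that remains in
$\E_1$ is not explicitly required to come any closer to $\A$.

Take $\U=[0,1]$ in (\ref{circle}). Then $\A$ is invariant, and the
preceding condition holds with $\Delta(\E_1)=\E_1$. To see this, choose
$r\in(0,1)$ with $[-r,r]\subseteq\E_1$. If $\xi\in\E_1$, use $u=0$.
Otherwise, use $u=1$ until the state reaches $-r$, which takes time at
most $2/r$, and use $u=0$ afterwards. However, no feedback satisfies
Definition~\ref{sstab} for $\E=(-1,1)$. Given $\D\in\pna$, pick
$\xi\in\D\cap(0,1)$, and let $\RR_2=\D$ and $\RR_1=\D\cap(-\xi,\xi)$.
Motion is possible in only one direction, so every trajectory from $\xi$
to $\RR_1$ passes through the point $1\equiv-1$, which is not in $\E$.
The overshoot bound must therefore be imposed on trajectories that
approach $\A$, as it is in \cite[Definition 2.1]{MKS} and in
Definition~\ref{GAC}.

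\section{Further Extensions}
\label{sec5}

As in the Euclidean case, the converse of Theorem~\ref{main} is easy. It
shows that any formulation of asymptotic controllability that yields an
s-stabilizing feedback implies ours, so nothing is lost by working with
Definition~\ref{GAC}.

\begin{proposition}
If a feedback $k$ s-stabilizes (\ref{sys}) to $\A$, then (\ref{sys}) is
GAC to $\A$.
\end{proposition}

\begin{proof}
A well defined $\pi$-trajectory is the trajectory of a piecewise constant
control. Condition 1 of Definition~\ref{GAC} thus follows by taking
$\RR_1=\OO$ and $\RR_2\supseteq\OO\cup\{\xi\}$. For Condition 2, fix
$\E_0\in\pna$ and let $C$ be the compact set $\clos k(\E_0)$. Given
$\E\in\pna$, let $\Delta(\E)$ be the set $\D$ that Definition~\ref{sstab}
assigns to $\E\cap\E_0$. Given $\OO\in\pna$, take $\RR_2=\D$ and
$\RR_1=\OO\cap\D$. For a fine enough partition, the $\pi$-trajectory from
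any $\xi\in\D$ reaches $\OO$ and stays in $\E\cap\E_0$. In particular,
its inputs lie in $C$.
\end{proof}

\begin{remark}
The feedback (\ref{fb}) is Borel measurable, and it takes finitely many
values on each compact subset of $\X\setminus\A$. We make no claim about
its Carath\'eodory solutions or its tolerance of observation and actuator
errors. For results of those kinds, obtained from the finer constructions
mentioned in Section~\ref{sec1}, see \cite{AB99,AB03,CLRS00} and
\cite[Section 6]{MKS}.
\end{remark}

\end{document}
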